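\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fopt}{f^{(\mathrm{opt})}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exact Utility-Delay-Reliability Tradeoff in Stochastic Network Optimization with Finite Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic design question is how much buffer a stochastic network needs to operate near its optimal utility while rarely dropping packets. The floating-queue algorithm of Supittayapornpong and Neely makes both losses exponentially small in the buffer size $B$, but their analysis does not identify the best exponent. Under the same assumptions, this paper determines exactly which utility exponents $u$, drop exponents $r\ge u$, and normalized average backlogs can be achieved together by causal policies. In particular, the least buffer that brings both losses below $\epsilon$ is $(1/\theta^*+o(1))\ln(1/\epsilon)$ for an explicit constant $\theta^*$. A \emph{shaped-queue} algorithm, which solves two drift-plus-penalty problems per slot, comes arbitrarily close to this constant when its target backlog is tuned. Without tuning or statistical knowledge, it is within a factor of two. On some networks with $N$ queues, the floating-queue algorithm needs $\Omega(\sqrt N)$ times as much buffer.
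\end{abstract}

\section{Introduction}
In stochastic network optimization, a controller reacts to random network states so as to minimize an average cost while keeping its queues stable \cite{Neely}. The drift-plus-penalty method does this without knowing the state distribution. It comes within $O(1/V)$ of the optimal cost with backlog $O(V)$, where $V$ is a parameter.

Much work has gone into reducing this backlog. Logarithmic delay, with lower bounds of the same order, is obtained for particular models in \cite{SuperFast,EnergyDelay}, and orders of growth for a single queue are studied in \cite{Vineeth}. For general networks with a polyhedral dual function, polylogarithmic delay follows from placeholder packets \cite{HN}, Last-In-First-Out service \cite{LIFO}, or learning the Lagrange multiplier \cite{OLAC}. Supittayapornpong and Neely \cite{SN} treat buffers of size $B$. Their floating-queue algorithm has utility gap $O(1/V)+O(e^{-c_0B})$, per-hop delay $O(B)$, and drop rate $O(e^{-c_0B})$. The constant $c_0$, which their notation suppresses, comes from a drift estimate. These results describe orders of growth. They leave open the exponent, which decides how large the buffer has to be.

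Optimal exponents are known for several models without operating costs. Stolyar \cite{Stolyar} and Venkataramanan and Lin \cite{VL10,VL13} maximize the decay rate of overflow probabilities. Closest to our work, Banerjee, Kanoria, and Qian \cite{BKQ} find the optimal exponent of lost demand in a closed assignment network, by optimizing the resting point of a scaled MaxWeight policy. A tradeoff between two exponents at one energy-harvesting node appears in \cite{SK}. In the model of \cite{SN}, empty buffers can waste utility, full buffers drop packets, and costly actions can prevent drops. To our knowledge, the resulting tradeoff has not been determined.

This paper determines it. Theorem \ref{thm:main} gives a necessary and sufficient condition for achieving utility gap $e^{-uB+o(B)}$, drop rate $e^{-rB+o(B)}$ with $r\ge u$, and average backlogs $y_nB+o(B)$. Theorem \ref{thm:sq} shows that the part $u=r$ of this region is approached by an algorithm that decomposes in the same way as drift-plus-penalty. Its bound has no $O(1/V)$ term. The algorithm combines three earlier ideas: a virtual process that tracks the multiplier \cite{HN,CLG}, weights that are high powers of the backlog \cite{VL10}, and an adjustable resting point \cite{BKQ}.

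Section \ref{sec:model} gives the model, and Section \ref{sec:dpp} collects facts about its dual problem. Section \ref{sec:alg} presents the algorithm. The theorems are proved in Section \ref{sec:perf} and evaluated on examples in Section \ref{sec:ex}. Section \ref{sec:end} concludes.

\section{System Model}\label{sec:model}
We use the model of \cite{SN}, with $N$ queues and slots $t\in\{0,1,\dots\}$. The network is fixed as $B\to\infty$, and constants may depend on it. The norm $\norm{\cdot}$ is Euclidean, $\one$ is the all-ones vector, and $q^\pm=\max(\pm q,0)$. Vector inequalities are componentwise.

\subsection{Network State and Control Decision}
The states $S(t)$ are i.i.d.\ on a finite set, with probabilities $\pi_s>0$. After seeing $S(t)=s$, the controller picks an action $x(t)$ from a finite set $\set X^s$. An action has a cost $f(x,s)$ and aggregated arrival and service vectors $a(x,s),b(x,s)\in\{0,\dots,\delta\}^N$. Arrivals include packets sent by other queues. Put $\Delta=a-b$, and write $f(t)$, $\Delta(t)$, and so on for the values in slot $t$. Let $\set F_t$ be the history before $S(t)$ is revealed.

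\subsection{Finite-Buffer Queue}
A \emph{policy} chooses $x(t)$ and vectors $I(t),d(t)\in\mathbb Z_+^N$ such that
\begin{equation}\label{eq:queue}
Q(t+1)=Q(t)+\Delta(t)+I(t)-d(t)\in\{0,\dots,B\}^N .
\end{equation}
Here $I(t)$ counts blank packets and $d(t)$ counts drops. A policy may know $\pi$, use the whole past, and randomize, but it cannot see future states. The policies we construct all use the filling and admission rule of \cite{SN}:
\begin{equation}\label{eq:rule}
I_n(t)=[b_n(t)-Q_n(t)]^+,\qquad d_n(t)=[Q_n(t)+a_n(t)-B]^+ .
\end{equation}

In \eqref{eq:queue}, a blank packet takes up space downstream, as in the standard queues of \cite{SN}. To model blanks that are never stored, include in $\set X^s$ the actions that carry fewer packets on some links at the same cost. The real queues of the floating-queue algorithm then obey \eqref{eq:queue} with $I=0$.

\subsection{Stochastic Formulation}
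For a scalar process $X$, let $\overline X=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E X(t)$. Let $\fopt$ be the least average cost of a stable network with infinite buffers and no drops. Fix a penalty $\kappa\ge0$ per dropped packet. The \emph{drop rate} and \emph{utility gap} are
\[
\bar d=\overline{\norm{d}_1},\qquad \Gamma=\overline{f+\kappa\norm{d}_1}-\fopt .
\]
The cases $\kappa=0$ and $\kappa>0$ correspond to the drop-independent and drop-dependent costs of \cite{SN}. Delay is measured by $\overline{Q_n}$, which by Little's law is the per-hop delay times the admitted rate.

Let $0<u\le r<\infty$ and $y\in[0,1]^N$. The triple $(u,r,y)$ is \emph{achievable} if there are policies, one for each $B$, with
\begin{equation}\label{eq:ach}
\Gamma\le e^{-uB+o(B)},\qquad \bar d\le e^{-rB+o(B)},\qquad \overline{Q_n}\le y_nB+o(B)\quad\forall n .
\end{equation}
The restriction $u\le r$ is discussed after Lemma \ref{lem:cost}.

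\section{Drift-Plus-Penalty Method}\label{sec:dpp}
\subsection{Deterministic Problem}
The value $\fopt$ is the least expected cost of a stationary randomized choice of actions with $\E\Delta\le0$ \cite{Neely}. By linear programming duality, $\fopt=\max_{\gamma\ge0}g(\gamma)$, where
\[
g(\gamma)=\sum_s\pi_s\min_{x\in\set X^s}\bigl[f(x,s)+\gamma\cdot\Delta(x,s)\bigr].
\]
We keep the assumptions of \cite{SN} throughout. The Slater condition holds: some stationary randomized choice has $\E\Delta_n<0$ for all $n$. Also, $g$ has a unique maximizer $\gamma^*\ge0$, and for some $L>0$,
\begin{equation}\label{eq:sharp}
g(\gamma)\le g(\gamma^*)-L\norm{\gamma-\gamma^*}\qquad\forall\gamma\ge0 .
\end{equation}

The \emph{reduced cost} $c(x,s)\ge0$ is the amount by which $f(x,s)+\gamma^*\cdot\Delta(x,s)$ exceeds its minimum over $\set X^s$. An action is \emph{tight} if its reduced cost is zero. The \emph{waste} in slot $t$ is
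\[
w(t)=c(t)+\gamma^*\cdot I(t)\ge0 .
\]
A positive waste is at least a fixed positive constant, since there are finitely many actions and $I(t)$ is integral.

\begin{lemma}\label{lem:cost}
Every policy has $\overline w-\norm{\gamma^*}_\infty\bar d\le\Gamma\le\overline w+\kappa\bar d$. If $\kappa>\norm{\gamma^*}_\infty$, then also $\Gamma\ge(\kappa-\norm{\gamma^*}_\infty)\bar d$.
\end{lemma}
\begin{IEEEproof}
By definition, $\E[f(t)+\gamma^*\cdot\Delta(t)-c(t)]=\fopt$. Substituting \eqref{eq:queue} and telescoping gives
\[
\frac1T\sum_{t<T}\E f(t)-\fopt=\frac1T\sum_{t<T}\E[w(t)-\gamma^*\cdot d(t)]+O(B/T).
\]
Add the drop penalty to both sides and let $T\to\infty$.
\end{IEEEproof}

Thus, when a drop is charged more than it can save, a utility exponent $u$ forces a drop exponent of at least $u$. Taking $u\le r$ then loses nothing. Our results hold for every $\kappa\ge0$.

\subsection{Steady-State Behavior}
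We use the following form of Hajek's drift argument \cite{Hajek}.

\begin{lemma}\label{lem:drift}
Let $Y(t)\ge0$ be $\set F_t$-measurable, with $Y(0)$ constant and $Y(t+1)\le Y(t)+J$. Let $\set E_t\in\set F_t$, and suppose that $Y(t)\le M$ outside $\set E_t$. Suppose also that, for some $\mu\in(0,1)$,
\[
\E[e^{Y(t+1)-Y(t)}\mid\set F_t]\le1-\mu\quad\text{on }\set E_t\cap\{Y(t)\ge A\}.
\]
Then $\overline{e^Y}\le\mu^{-1}e^J\bigl(e^A+e^M\,\overline{\mathbb I\{\set E_t^c\}}\bigr)$.
\end{lemma}
\begin{IEEEproof}
Average over $t$ the inequality $\E e^{Y(t+1)}\le(1-\mu)\E e^{Y(t)}+e^{A+J}+e^{M+J}\mathbb P(\set E_t^c)$.
\end{IEEEproof}

Given weights $W\ge0$, the drift-plus-penalty problem in slot $t$ is
\begin{equation}\label{eq:dpp}
\min_{x\in\set X^{S(t)}}\ Vf(x,S(t))+W\cdot\Delta(x,S(t)).
\end{equation}
Define counters by $Z(0)=0$ and
\begin{equation}\label{eq:Z}
Z(t+1)=[Z(t)+\tilde\Delta(t)]^+,
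\end{equation}
where $\tilde\Delta(t)$ is the increment of an action that solves \eqref{eq:dpp} with $W=Z(t)$. The next lemma is the attraction theorem of Huang and Neely \cite{HN}. We include a proof for the update \eqref{eq:Z}.

\begin{lemma}\label{lem:Z}
Let $D(t)=\norm{Z(t)-V\gamma^*}$. There are $\alpha,K>0$, independent of $V>0$, with $\overline{e^{\alpha D}}\le K$.
\end{lemma}
\begin{IEEEproof}
Let $\tilde f$ be the cost of the action in \eqref{eq:Z}. Given $\set F_t$, the mean of $V\tilde f+Z\cdot\tilde\Delta$ is $Vg(Z/V)$, and that of $V\tilde f+V\gamma^*\cdot\tilde\Delta$ is at least $Vg(\gamma^*)$. By \eqref{eq:sharp}, the mean of $(Z-V\gamma^*)\cdot\tilde\Delta$ is at most $-LD(t)$. Projection is nonexpansive, so
\[
\E[D(t+1)^2\mid\set F_t]\le D(t)^2-2LD(t)+N\delta^2\le(D(t)-L/2)^2
\]
when $D(t)\ge L+N\delta^2/L$. There the drift of $D$ is at most $-L/2$. Its increments are bounded by $\delta\sqrt N$. Since $e^q\le1+q+q^2$ for $|q|\le1$, Lemma \ref{lem:drift} applies to $Y=\alpha D$ for small $\alpha$, with $\set E_t$ the sure event.
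\end{IEEEproof}

\section{Shaped-Queue Algorithm}\label{sec:alg}
The weight of a floating queue is a counter plus the real backlog. We replace the backlog by a term that is nearly flat around a target level and steep near both ends of the buffer.

\subsection{Queue Transformation}
Fix a target $y\in(0,1)^N$, any $V\ge B^4$, and $k=2+\sqrt{\ln B}$. For $z\in[0,1]^N$, define
\[
\xi_n(z)=\max\Bigl\{\frac{z_n-y_n}{1-y_n},\frac{y_n-z_n}{y_n}\Bigr\},\qquad
\psi_n(z)=\begin{cases}\xi_n(z)^{k-1}/(1-y_n),&z_n\ge y_n,\\ -\xi_n(z)^{k-1}/y_n,&z_n<y_n.\end{cases}
\]

\textbf{Shaped-Queue Algorithm:} In slot $t$, observe $S(t)$ and do the following.
\begin{enumerate}
\item Take an action $x(t)$ that solves \eqref{eq:dpp} with $W_n=[Z_n(t)+B^3\psi_n(Q(t)/B)]^+$.
\item Update the real queues by \eqref{eq:queue} and \eqref{eq:rule}.
\item Update the counters by \eqref{eq:Z}. This step moves no packets.
\end{enumerate}
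Each weight depends only on its own queue and counter. Neither $\pi$ nor $\gamma^*$ is used. Solving a second, virtual problem in each slot follows \cite{CLG}.

\subsection{Decisions in Steady State}
For the analysis, let $\tilde\xi_n=\tilde\psi_n=0$ if $\gamma_n^*=0$ and $z_n<y_n$. Otherwise let $\tilde\xi_n=\xi_n$ and $\tilde\psi_n=\psi_n$. For $p\in\R^N$, put
\[
m_0(p,s)=\min_{x\in\set X^s\text{ tight}}p\cdot\Delta(x,s),\qquad m_1(p,s)=\min_{x\in\set X^s}p\cdot\Delta(x,s).
\]

\begin{lemma}\label{lem:decision}
Let $B$ be large and $\tilde\psi=\tilde\psi(Q(t)/B)$. If $D(t)\le B^2$, then $x(t)$ is tight and $\tilde\psi\cdot\Delta(t)\le m_0(\tilde\psi,S(t))+2N\delta/B$.
\end{lemma}
\begin{IEEEproof}
The functions $\psi_n$ are bounded uniformly in $B$. If $\gamma_n^*>0$, then $Z_n\ge B^4\gamma_n^*-B^2$, so the truncation in $W_n$ is inactive. If $\gamma_n^*=0$, then $0\le Z_n\le B^2$. Hence $W=V\gamma^*+B^3\tilde\psi+E$ with $\norm{E}_\infty\le B^2$. Up to a term independent of $x$, the objective in \eqref{eq:dpp} is $Vc+(B^3\tilde\psi+E)\cdot\Delta$. The second term is $O(B^3)=o(V)$, so every minimizer has $c=0$. Comparing it with the other tight actions gives the inequality.
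\end{IEEEproof}

The counters therefore select the tight actions, and the real backlogs choose among them.

\section{Performance Analysis}\label{sec:perf}
We define the tradeoff region, show that no policy does better, and then show that all of it is attained.

\subsection{Tradeoff Region}
Let $\set P=\{p\in\R^N:p_n\ge0\text{ whenever }\gamma_n^*=0\}$. For $i\in\{0,1\}$, define
\[
H_i(p)=\ln\sum_s\pi_se^{m_i(p,s)},
\]
and put
\[
\set D_0=\{p\in\set P:H_0(p)>0\},\qquad \set D_1=\{p\ge0:H_1(p)>0\}.
\]
For $0<u\le r$, define
\begin{align}
\set C&=\{z\in[0,1]^N:\ p\cdot(\one-z)\ge r-u\ \ \forall p\in\set D_1\},\qquad h(p)=\max_{z\in\set C}p\cdot z,\label{eq:C}\\
\set R(u,r)&=\{y\in\set C:\ h(p)-p\cdot y\ge u\ \ \forall p\in\set D_0\}.\label{eq:R}
\end{align}
If $\set C$ is empty, so is $\set R(u,r)$. Informally, the scaled backlog rests at $y$, and tight actions keep it inside $\set C$ except for a fraction $e^{-uB}$ of the time. Outside $\set C$, the controller ignores cost and gains a further factor $e^{-(r-u)B}$ against drops.

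When $u=r$, the set $\set C$ is the whole cube and $\set R(u,u)=\{y:\theta(y)\ge u\}$, where
\begin{equation}\label{eq:theta}
\ell_y(p)=\sum_n\bigl[(1-y_n)p_n^++y_np_n^-\bigr],\qquad
\theta(y)=\inf_{p\in\set D_0}\ell_y(p),\qquad
\theta^*=\max_{y\in[0,1]^N}\theta(y).
\end{equation}
We take $\inf\emptyset=\infty$. The maximum exists because $\theta$ is upper semicontinuous.

\begin{lemma}\label{lem:H}
The sets $\set G_i=\{0\}\cup\{p\in\set P:H_i(p)<0\}$ are open relative to $\set P$, and $\set G_0\subseteq\set G_1$. If $p\in\set P$ and $H_i(\sigma p)\le0$ for some $\sigma>1$, then the segment $[0,p]$ lies in $\set G_i$.
\end{lemma}
\begin{IEEEproof}
For $p\in\set P$ and small $\sigma>0$, we have $\gamma^*+\sigma p\ge0$ and $g(\gamma^*+\sigma p)=g(\gamma^*)+\sigma\E m_0(p,S)$. So \eqref{eq:sharp} gives $\E m_0(p,S)\le-L\norm p$. Therefore
\[
H_1(p)\le H_0(p)\le-L\norm p+O(\norm p^2)<0
\]
for all small nonzero $p\in\set P$. With continuity and $H_1\le H_0$, this proves the first sentence. For $p\ne0$, the function $\sigma\mapsto H_i(\sigma p)$ on $\sigma\ge0$ is a log moment generating function. It is convex and is negative just to the right of zero. This proves the second sentence.
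\end{IEEEproof}

In particular, $\set D_0$ is bounded away from the origin, so $\theta(y)>0$ on the open cube.

\subsection{Converse Analysis}
The first step is a standard change of measure.

\begin{lemma}\label{lem:escape}
Let $p\in\set D_i$, $M=\delta\norm p_1$, and $A\ge0$. The random walk with increments $m_i(p,S(t))$ exceeds $A$ within $2(A+M)/H_i(p)$ steps with probability at least $\frac12e^{-A-M}$.
\end{lemma}
\begin{IEEEproof}
Write $H=H_i(p)>0$, and tilt the state law to $\tilde\pi_s=\pi_se^{m_i(p,s)-H}$. The tilted mean increment is the derivative of $\sigma\mapsto H_i(\sigma p)$ at $1$. By convexity it is at least $H$. Let $X$ be the walk and $\tau$ its first passage time above $A$, so that $X_\tau\le A+M$. Wald's identity gives $\tilde\E\tau\le(A+M)/H$. With $T=2(A+M)/H$, Markov's inequality yields
\[
\mathbb P(\tau\le T)=\tilde\E\bigl[e^{-X_\tau+\tau H}\,\mathbb I\{\tau\le T\}\bigr]\ge\tfrac12e^{-A-M}.
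\]
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
If \eqref{eq:ach} holds along some sequence $B\to\infty$, then $\set R(u,r)$ contains a point $y'\le y$.
\end{lemma}
\begin{IEEEproof}
Lemma \ref{lem:cost} and $u\le r$ give $\overline w+\bar d\le e^{-uB+o(B)}$. For each $B$, choose horizons along which the time-averaged law of $Q(t)/B$ converges, and call the limit $\nu_B$. Averages over $t$ below use these horizons. Along a subsequence of $B$, the means of $\nu_B$ converge to some $y'\le y$.

1) \emph{The backlog stays near $\set C$.} Fix $p\in\set D_1$. In a slot without drops, $p\cdot Q$ changes by at least $m_1(p,S(t))$. It can never exceed $Bp\cdot\one$. Apply Lemma \ref{lem:escape}, given $\set F_t$, with $A=p\cdot(B\one-Q(t))$. With probability at least a constant times $e^{-A}$, a drop occurs in a window of $O(B)$ slots starting at $t$. Each slot lies in $O(B)$ such windows, so averaging over $t$ gives
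\[
\int e^{-Bp\cdot(\one-z)}\,\nu_B(dz)\le O(B)\,\bar d\le e^{-rB+o(B)} .
\]
Hence the open half-space $\{z:p\cdot(\one-z)<r-u\}$ has $\nu_B$-measure at most $e^{-uB+o(B)}$.

Fix $\eta>0$. Let $F$ be the set of points of the cube at $\ell_\infty$ distance at least $\eta$ from $\set C$, with $F$ the whole cube if $\set C=\emptyset$. By compactness, finitely many of these half-spaces cover $F$. Thus $\nu_B(F)\le e^{-uB+o(B)}\to0$. It follows that $\set C\ne\emptyset$. Since $\set C$ is closed and convex and $\eta$ is arbitrary, $y'\in\set C$.

2) \emph{The mean backlog is deep inside $\set C$.} Fix $p\in\set D_0$ and put $h_\eta=h(p)+\eta\norm p_1$. A point of the cube with $p\cdot z>h_\eta$ lies in $F$. In a slot without waste, the action is tight, and $I_n>0$ is possible only if $\gamma_n^*=0$. In that case $p_n\ge0$. So in a slot with neither waste nor drops, $p\cdot Q$ changes by at least $m_0(p,S(t))$.

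Apply Lemma \ref{lem:escape} with $A=[Bh_\eta-p\cdot Q(t)]^+$. If the walk exceeds $A$, the window contains waste, a drop, or a visit of $Q/B$ to $F$. Averaging as before,
\[
\int e^{-B[h_\eta-p\cdot z]^+}\nu_B(dz)\le O(B)\bigl(\overline w+\bar d+\nu_B(F)\bigr)\le e^{-uB+o(B)} .
\]
By Jensen's inequality, $\int[h_\eta-p\cdot z]^+\nu_B(dz)\ge u-o(1)$. The positive part matters only on $F$, whose measure vanishes. Therefore $h_\eta-p\cdot y'\ge u$. Letting $\eta\to0$ gives $y'\in\set R(u,r)$.
\end{IEEEproof}

\subsection{Achievability}
The converse looks at one direction $p$ at a time, whereas a policy must control all directions at once. The next lemma provides a single Lyapunov function that does so. Its proof is in the Appendix.

\begin{lemma}\label{lem:U}
Let $y\in\set R(u,r)$ and $0<\eta<1/4$. Put $\Omega=[-\eta,1+2\eta-\eta^2]^N$, $u'=(1-2\eta)u$, and $r'=(1-2\eta)r$. There is a continuously differentiable $U:\R^N\to\R_+$ with the following properties at every $z\in\Omega$.
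\begin{itemize}
\item[(i)] If $U(z)=0$, then $z\le y$.
\item[(ii)] If $U(z)>0$, then $H_1(\nabla U(z))<0$. If $0<U(z)\le u'$, then $H_0(\nabla U(z))<0$.
\item[(iii)] If $z_n=-\eta$, then $\partial_nU(z)\le0$. If in addition $\gamma_n^*>0$, then $U(z)\ge u'$.
\item[(iv)] If $z_n=1+2\eta-\eta^2$, then $\partial_nU(z)\ge0$ and $U(z)\ge r'$.
\end{itemize}
\end{lemma}

Call a policy \emph{stationary} if it uses \eqref{eq:rule} and $x(t)$ is a fixed function of $(Q(t),S(t))$.

\begin{lemma}\label{lem:direct}
Let $y\in\set R(u,r)$ and $\epsilon>0$. For all large $B$, some stationary policy satisfies, from every initial backlog,
\begin{equation}\label{eq:eps}
\Gamma\le e^{-(u-\epsilon)B},\qquad\bar d\le e^{-(r-\epsilon)B},\qquad\overline{Q_n}\le(y_n+\epsilon)B\quad\forall n.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $U$ from Lemma \ref{lem:U}. Put $\Lambda=B/(1+3\eta-\eta^2)$, $z(t)=Q(t)/\Lambda-\eta\one\in\Omega$, and $Y(t)=\Lambda U(z(t))$. The policy minimizes $\nabla U(z(t))\cdot\Delta$ over the tight actions if $U(z(t))\le u'$, and over all actions otherwise.

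The gradient is uniformly continuous on $\Omega$. Under \eqref{eq:rule}, $I_n>0$ only within $\delta/\Lambda$ of the $n$th lower face, and $d_n>0$ only within $\delta/\Lambda$ of the $n$th upper face. So (iii) and (iv) give, uniformly in the state,
\[
Y(t+1)-Y(t)=\nabla U\cdot(\Delta+I-d)+o(1)\le m_i(\nabla U,S(t))+o(1),
\]
where $i=0$ if $U\le u'$ and $i=1$ otherwise. Fix $\zeta>0$. By (ii) and compactness, $H_i(\nabla U)$ is at most a negative constant where $U\ge\zeta$. Lemma \ref{lem:drift}, with $\set E_t$ the sure event, gives $\overline{e^Y}=O(e^{\zeta\Lambda})$.

By the choice of actions and (iii), waste requires $Y\ge u'\Lambda-O(1)$. By (iv), a drop requires $Y\ge r'\Lambda-O(1)$. Waste and drops per slot are bounded, so
\[
\overline w=O(e^{-(u'-\zeta)\Lambda}),\qquad\bar d=O(e^{-(r'-\zeta)\Lambda}).
\]
By (i), $U$ has a positive minimum on $\{z\in\Omega:z_n\ge y_n+\eta\}$. If $\zeta$ is below this minimum, the fraction of time spent in that set vanishes, and $\overline{Q_n}\le(y_n+2\eta)B+o(B)$. Choose $\eta$ and then $\zeta$ small, and apply Lemma \ref{lem:cost}.
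\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $0<u\le r$. The triple $(u,r,y)$ is achievable if and only if $\set R(u,r)$ contains a point $y'\le y$. In that case it is achievable by policies that do not know $\pi$. Moreover,
\begin{equation}\label{eq:limit}
\lim_{B\to\infty}-\frac1B\ln\ \inf_{\text{policies}}\max\{\Gamma,\bar d\}=\theta^* .
\end{equation}
Hence the least buffer size that allows $\Gamma\le\epsilon$ and $\bar d\le\epsilon$ is $(1/\theta^*+o(1))\ln(1/\epsilon)$ as $\epsilon\to0$.
\end{theorem}
\begin{IEEEproof}
Necessity is Lemma \ref{lem:converse}. For sufficiency, let $\epsilon_B(\chi,\pi)$ be the least $\epsilon\ge0$ for which the stationary policy $\chi$ satisfies \eqref{eq:eps} from every initial backlog. Lemma \ref{lem:direct}, applied to $y'$, gives $\min_\chi\epsilon_B(\chi,\pi)\to0$. This is \eqref{eq:ach}.

Suppose next that $\pi$ is unknown, and fix $B$. There are finitely many stationary policies. Each $\epsilon_B(\chi,\cdot)$ is continuous at $\pi$. Indeed, long-run averages of a finite Markov chain vary continuously while its set of positive transitions stays fixed, and $\fopt$ is continuous by the Slater condition. In each frame $[2^j,2^{j+1})$, use a policy that minimizes $\epsilon_B(\cdot,\hat\pi)$, where $\hat\pi$ is the empirical law of the earlier states. Choose arbitrarily if this is undefined. With probability tending to one as $j\to\infty$, the choice also minimizes $\epsilon_B(\cdot,\pi)$. Over any initial part of a frame, expected totals differ from the length times the long-run averages by at most a constant depending on $B$. So \eqref{eq:eps} holds with $\epsilon=\min_\chi\epsilon_B(\chi,\pi)$.

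Finally, $\set R(u,u)\ne\emptyset$ exactly when $u\le\theta^*$. Since Lemma \ref{lem:converse} applies along every subsequence, \eqref{eq:limit} follows. The infimum in \eqref{eq:limit} is nonincreasing in $B$, which gives the last claim.
\end{IEEEproof}

The learning policy in this proof is not efficient. Its role is to show that knowing $\pi$ does not enlarge the region.

\subsection{Performance of Shaped-Queue Algorithm}
\begin{theorem}\label{thm:sq}
Let $y\in(0,1)^N$ and $0<\beta<\theta(y)$. Uniformly in $V\ge B^4$, the shaped-queue algorithm with target $y$ achieves
\[
\Gamma\le O(e^{-\beta B}),\qquad\bar d=O(e^{-\beta B}),\qquad\overline{Q_n}\le y_nB+o(B)\quad\forall n .
\]
Suitable targets come arbitrarily close to every achievable triple with $u=r$, and hence to the exponent $\theta^*$. The target $\one/2$ has $\theta(\one/2)\ge\theta^*/2$ on every network.
\end{theorem}
\begin{IEEEproof}
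Fix $\beta'\in(\beta,\theta(y))$ and $\zeta\in(0,1)$. Put $U=\beta\norm{\tilde\xi}_k$, $Y(t)=BU(Q(t)/B)$, and $\set E_t=\{D(t)\le B^2\}$. Then $Y=O(B)$, and its increments are $O(1)$. Where $U>0$,
\[
\nabla U=\beta\,\tilde\psi/\norm{\tilde\xi}_k^{k-1},\qquad
\ell_y(\nabla U)=\beta\sum_n\tilde\xi_n^{\,k-1}\big/\norm{\tilde\xi}_k^{k-1}\in[\beta,\beta N^{1/k}].
\]
The two bounds follow from monotonicity of norms and H\"older's inequality. For large $B$, the gradient thus lies in the fixed compact set $\{p\in\set P:\beta\le\ell_y(p)\le\beta'\}$. Since $\beta'<\theta(y)$, Lemma \ref{lem:H} shows that $H_0<0$ on this set. So $H_0(\nabla U)$ is at most a negative constant.

Now suppose that $\set E_t$ holds and $\norm{\tilde\xi}_k\ge\zeta$. Along the step from $Q(t)/B$ to $Q(t+1)/B$, each ratio $\tilde\xi_n/\norm{\tilde\xi}_k\in[0,1]$ is $O(1/\zeta)$-Lipschitz. Hence $\nabla U$ is $O(k/\zeta)$-Lipschitz there. For large $B$, $I_n>0$ implies $\partial_nU\le0$, and $d_n>0$ implies $\partial_nU\ge0$. By Lemma \ref{lem:decision},
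\[
Y(t+1)-Y(t)\le\nabla U\cdot\Delta(t)+O(k/B)\le m_0(\nabla U,S(t))+O\bigl((k+\zeta^{1-k})/B\bigr).
\]
The error vanishes because $\zeta^{-k}=B^{o(1)}$. Lemmas \ref{lem:drift} and \ref{lem:Z} give
\[
\overline{e^Y}=O\bigl(e^{\beta\zeta B}+e^{O(B)-\alpha B^2}\bigr)=O(e^{\beta\zeta B}).
\]

On $\set E_t$ the action is tight. Waste or a drop then requires $\tilde\xi_n\ge1-O(1/B)$ for some $n$, and so $Y\ge\beta B-O(1)$. The fraction of time outside $\set E_t$ is $O(e^{-\alpha B^2})$. Hence $\overline w+\bar d=O(e^{-\beta(1-\zeta)B})$. Also, $Q_n>(y_n+2\zeta)B$ requires $Y\ge2\beta\zeta B$, which holds for a vanishing fraction of time. Since $\beta<\theta(y)$ and $\zeta$ are arbitrary, the three bounds follow with Lemma \ref{lem:cost}.

If $(u,u,y)$ is achievable, Theorem \ref{thm:main} gives $y'\le y$ with $\theta(y')\ge u$. The function $\ell_y(p)$ is nonnegative and affine in $y$. So for $\sigma\in(0,1)$, the interior target $(1-\sigma)y'+\sigma\one/2$ has exponent at least $(1-\sigma)u$. Lastly, $\ell_y(p)\le\norm p_1=2\ell_{\one/2}(p)$ for every $y$, which gives $\theta^*\le2\theta(\one/2)$.
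\end{IEEEproof}

\section{Examples}\label{sec:ex}
\subsection{Single Queue}
Let $N=1$ and $\gamma^*>0$. By Lemma \ref{lem:H}, $\set D_0=(-\infty,-\alpha_-)\cup(\alpha_+,\infty)$ and $\set D_1=(\alpha_1,\infty)$. The constants are positive and possibly infinite, and $\alpha_1\ge\alpha_+$. Then $(u,r,y)$ is achievable exactly when
\[
\frac u{\alpha_-}\le y\qquad\text{and}\qquad\frac u{\alpha_-}+\frac u{\alpha_+}+\frac{r-u}{\alpha_1}\le1 .
\]
The buffer has three parts. The lowest guards against an empty queue, the middle absorbs bursts at no loss of utility, and the top supplies extra reliability. Only the lowest contributes to delay at first order.

\subsection{Power Minimization}
Consider the line network simulated in \cite{SN}, with any fixed number $N$ of hops. A packet arrives with probability $0.92$. Independently, each link is good with probability $0.9$. A transmission costs $1$ on a good link and $2$ on a bad one.

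With $\gamma_{N+1}=0$, the dual function separates in the differences $\gamma_n-\gamma_{n+1}$, and each term has its unique maximum at $2$. So a tight action transmits on all good links and is unrestricted on bad links. With $p_{N+1}=0$,
\[
e^{H_0(p)}=(0.92+0.08e^{-p_1})\prod_{n=1}^N\bigl(0.9+0.1e^{-[p_{n+1}-p_n]^+}\bigr).
\]
This can exceed $1$ only if $p_1=-q<0$, and then $\sum_n[p_{n+1}-p_n]^+\ge q$. We have $(0.9+0.1\sigma)(0.9+0.1\sigma')\le0.9+0.1\sigma\sigma'$ for $\sigma,\sigma'\in[0,1]$. So the product over $n$ is at most $0.9+0.1e^{-q}$, with equality at $p=(-q,0,\dots,0)$. At that point, $H_0>0$ exactly when $e^q>23/18$. Therefore
\[
\theta(y)=y_1\ln(23/18),\qquad\theta^*=\ln(23/18)\approx0.245 .
\]
Also $\set D_1=\emptyset$, because transmitting on every link gives $\Delta\le0$. Thus $(u,r,y)$ is achievable exactly when $u\le y_1\ln(23/18)$, for every $r\ge u$. Only the first queue needs an average backlog of order $B$.

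\subsection{Comparison with the Floating-Queue Algorithm}
Fix an integer $j\ge1$. Take $f=0$ and $N=j^2+1$ queues, numbered from $0$. In each slot, a server removes either one packet from queue $0$ or $j$ packets from one other queue. With probability $\lambda<1/(2j^2)$, a burst $a=(j^2,j,\dots,j)$ arrives. Then $\gamma^*=0$ and the assumptions hold. Let $\rho>0$ solve $1-\lambda+\lambda e^{2j^2\rho}=e^\rho$. Choose $\lambda$ close enough to $1/(2j^2)$ that $\rho\le1/(2j^4)$.

\emph{The optimal exponent is at least $j\rho/2$.} Here $\theta^*=\theta(0)=\inf_{p\in\set D_0}\norm p_1$, and
\[
H_0(p)=\ln(1-\lambda+\lambda e^{p\cdot a})-m,\qquad m=\max\{p_0,jp_1,\dots,jp_{j^2}\}.
\]
Let $p\in\set D_0$. Since $p\cdot a\le2j^2m$, we have $m>\rho$. Suppose that $\norm p_1\le j\rho/2$. Then $m\le j^2\rho/2$, and $p\cdot a\le j^2m+j\norm p_1\le\frac32j^2m\le\frac38$. Since $e^q-1\le\frac43q$ on $[0,\frac12]$, we get $H_0(p)\le2\lambda j^2m-m<0$. This is a contradiction.

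\emph{The floating-queue drop exponent is at most $2\rho$, for every $V$.} Start the algorithm empty. By \cite[Lemma 1]{SN}, the sums $\hat Q_n$ of real and fake backlogs evolve as infinite-buffer MaxWeight queues. Their weights are $\hat Q_0,j\hat Q_1,\dots,j\hat Q_{j^2}$. A burst raises every weight by $j^2$, and service lowers a largest weight by at most $j^2$. So the weights always differ by at most $j^2$. The workload $X=\hat Q_0+\sum_{n\ge1}\hat Q_n/j$ therefore satisfies
\[
X\le2\hat Q_0+j^2,\qquad X(t+1)=[X(t)-1]^++2j^2\,\mathbb I\{\text{burst in slot }t\}.
\]
It is zero for a positive fraction of slots, independent of $B$ and $V$.

Fix $\rho'>\rho$, and apply Lemma \ref{lem:escape} to $p=\rho'(1,1/j,\dots,1/j)$. From an empty slot, $X$ exceeds $2B+j^2$ within $O(B)$ slots with probability $\Omega(e^{-2\rho'B})$. Then $\hat Q_0>B$, so fake queue $0$ has become nonempty. All arrivals are real, so a packet has been dropped. Hence $\bar d=\Omega(e^{-2\rho'B}/B)$.

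As the required drop rate tends to zero, the floating-queue algorithm thus needs at least $\sqrt{N-1}/4-o(1)$ times the optimal buffer.

\section{Conclusion}\label{sec:end}
We have determined the utility-delay-reliability tradeoff of the model in \cite{SN} to first order in the buffer size. The region is given by \eqref{eq:C} and \eqref{eq:R}, and the best common exponent by \eqref{eq:theta}. When the two exponents are equal, the tradeoff is approached by changing only the weights in the drift-plus-penalty problem. Our policy for $r>u$ is centralized. Whether a distributed policy can attain that part of the region remains open.

\appendix
We prove Lemma \ref{lem:U} by building one convex function for the inside of $\set C$ and another for the outside, and then smoothing and joining them.

Put $v=r-u$. Since $y\in\set C\subseteq[0,1]^N$, the function $h$ is convex, positively homogeneous, and nondecreasing in each coordinate. It satisfies $p\cdot y\le h(p)\le\norm{p^+}_1$. Define
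\begin{align*}
L_0(p)&=h(p)-p\cdot y+\eta\norm p_1, &
G_0(z)&=\sup_{p\in\set P,\,p\ne0}\frac{[p\cdot(z-y)]^+}{L_0(p)},\\
L_1(p)&=(1+\eta)\norm p_1-h(p), &
G_1(z)&=\sup_{p\ge0,\,p\ne0}\frac{[p\cdot z-h(p)-\eta\norm p_1]^+}{L_1(p)} .
\end{align*}
Both denominators are at least $\eta\norm p_1$. So each $G_i$ is convex, nonnegative, and $(1/\eta)$-Lipschitz, and $G_i(y)=0$. The definitions also give
\begin{equation}\label{eq:facts}
G_0(z)\le1\ \Rightarrow\ G_1(z)=0,\qquad G_1((1+2\eta)\one)=1,\qquad G_1\le1-\frac{\eta^2}{1+\eta}\ \text{ on }\Omega .
\end{equation}

\begin{lemma}\label{lem:sub}
The subgradients of $G_0$ and $G_1$ have the following properties.
\begin{itemize}
\item[(a)] If $p\in\partial G_0(z)$, then $[0,up]\subseteq\set G_0$.
\item[(b)] If $G_1(z)<1$ and $p\in\partial G_1(z)$, then $p\ge0$ and $vp\in\set G_1$.
\item[(c)] If $G_i(z)\le1$, $z_n<0$, and $p\in\partial G_i(z)$, then $p_n\le0$.
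\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The function $G_0(y+\cdot)$ is the support function of the compact convex set $\{p\in\set P:L_0(p)\le1\}$. Its subgradients lie in this set. If $q=up\ne0$, then $h(q)-q\cdot y<u$. The same strict inequality holds for $\sigma q$ with some $\sigma>1$. By \eqref{eq:R}, $\sigma q\notin\set D_0$, and Lemma \ref{lem:H} applies.

(b) Since $G_1$ is nondecreasing, $p\ge0$. With $\lambda=G_1(z)$, we have $p\cdot z\le h(p)+\eta\norm p_1+\lambda L_1(p)$. The subgradient inequality at the point $(1+2\eta)\one$ gives
\[
1-\lambda\ge(1+2\eta)\norm p_1-p\cdot z\ge(1-\lambda)L_1(p).
\]
So $L_1(p)\le1$. If $q=vp\ne0$, then $\norm q_1-h(q)<v$. Hence $\sigma q\cdot(\one-z')<v$ for some $z'\in\set C$ and $\sigma>1$. By \eqref{eq:C}, $\sigma q\notin\set D_1$, and Lemma \ref{lem:H} applies.

(c) Put $\lambda=G_i(z)\in[0,1]$. The condition $G_i(z')\le\lambda$ says that $q\cdot z'\le F_i(q)$ for all $q$ in the cone that defines $G_i$, where
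\begin{align*}
F_0(q)&=(1-\lambda)\,q\cdot y+\lambda h(q)+\lambda\eta\norm q_1,\\
F_1(q)&=(1-\lambda)h(q)+(\eta+\lambda+\lambda\eta)\norm q_1 .
\end{align*}
Let $z'$ and $q'$ be $z$ and $q$ with the $n$th coordinate set to zero. If $q_n\le0$, then $q\cdot z'\le q\cdot z\le F_i(q)$. If $q_n>0$, then $q'$ lies in the same cone, and $q\cdot z'=q'\cdot z\le F_i(q')\le F_i(q)$. So $G_i(z')\le G_i(z)$. The subgradient inequality now gives $-p_nz_n\le0$, that is, $p_n\le0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:U}]
Consider the Moreau envelopes
\[
\hat G_i(z)=\min_{\hat z\in\R^N}\Bigl\{G_i(\hat z)+\frac{\norm{z-\hat z}^2}{2\eta^3}\Bigr\}.
\]
Each is convex and continuously differentiable, and the minimizer $\hat z$ satisfies $\nabla\hat G_i(z)=(z-\hat z)/\eta^3\in\partial G_i(\hat z)$; see \cite[Theorem 2.26]{RW}. Since $G_i$ is nonnegative and $(1/\eta)$-Lipschitz,
\begin{equation}\label{eq:moreau}
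\norm{z-\hat z}\le\eta^2,\qquad 0\le G_i(\hat z)\le\hat G_i(z)\le G_i(z)\le\hat G_i(z)+\eta/2 .
\end{equation}

Choose a continuously differentiable $\phi$ with $0\le\phi'\le1$ that is the identity up to $1-2\eta$ and constant from $1-\eta$ on. Let $\Pi$ be the projection onto $\set P$, which takes positive parts in the coordinates with $\gamma_n^*=0$. Put $R(z)=\frac12\norm{\Pi(z-y)}^2$, so that $\nabla R=\Pi(z-y)\in\set P$. For a small $\omega>0$, define
\[
U^\circ=u\,\phi(\hat G_0)+v\,\hat G_1,\qquad U=U^\circ+\omega R .
\]

\emph{Choice of $\omega$.} Let $z\in\Omega$. If $G_0(z)\le1$, then $\hat G_1$ attains its minimum $0$ at $z$, by \eqref{eq:facts}. So $\nabla U^\circ=u\phi'\nabla\hat G_0\in\set G_0$ by Lemma \ref{lem:sub}(a). If $G_0(z)\ge1$, then \eqref{eq:moreau} gives $\phi'=0$ and $U^\circ\ge u'$. In this case $\nabla U^\circ=v\nabla\hat G_1\in\set G_1$ by Lemma \ref{lem:sub}(b), which applies because $G_1(\hat z)\le G_1(z)<1$.

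Thus $\nabla U^\circ$ maps the compact set $\Omega\cap\{G_0\le1\}$ into $\set G_0$, and maps $\Omega$ into $\set G_1$. Both target sets are open relative to the convex cone $\set P$, which contains $\nabla R$. Fix $\omega$ so small that both inclusions also hold for $\nabla U$.

\emph{Properties (i) and (ii).} If $R(z)=0$, then $z\le y$ and $G_0(z)=0$, so $U(z)=0$. Hence $U$ and $R$ vanish on the same set, which proves (i). Each $\hat G_i$ is convex and is minimized at $y$. So if $U(z)>0$, then
\[
\nabla U(z)\cdot(z-y)\ge2\omega R(z)>0 .
\]
The gradient is then a nonzero element of $\set G_1$, and $H_1(\nabla U)<0$. Also, $G_0\ge1$ implies $U\ge u'+\omega R>u'$. So where $0<U\le u'$, the gradient is a nonzero element of $\set G_0$. This proves (ii).

\emph{Property (iii).} Let $z_n=-\eta$. By \eqref{eq:moreau}, the minimizers for both envelopes have $\hat z_n<0$. Lemma \ref{lem:sub}(c) gives $\partial_n\hat G_1\le0$. It also gives $\partial_n\hat G_0\le0$ whenever $\phi'\ne0$, since then $G_0(\hat z)<1$. As $\partial_nR\le0$, we get $\partial_nU\le0$. Let $e_n$ be the $n$th unit vector. If $\gamma_n^*>0$, then $-e_n\in\set P$ and $L_0(-e_n)\le y_n+\eta$. Hence $G_0(z)\ge1$ and $U(z)\ge u'$.

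\emph{Property (iv).} Let $z_n=1+2\eta-\eta^2$. Taking $p=e_n$ in the definitions gives $G_0(z)\ge1$ and $G_1(z)\ge1-\eta^2/L_1(e_n)\ge1-\eta$. By \eqref{eq:moreau}, $U(z)\ge(1-2\eta)(u+v)=r'$. Finally, $\phi'=0$ at this point, so $\partial_nU=v\,\partial_n\hat G_1+\omega(z_n-y_n)\ge0$ by Lemma \ref{lem:sub}(b).
\end{IEEEproof}

\end{document}
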